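# Dynamic Pricing with Elastic Demand and Fading Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller posts one of $k$ prices in each of $T$ periods, and every price may reduce demand in all later periods. We assume that each period has a neutral price, which causes no reduction, and that the reduction caused by any other price does not grow as time passes. Its shape and duration are otherwise arbitrary. Known exact algorithms for such models take time exponential in the length of the memory.

We give a polynomial time approximation scheme for multiplicative demand, and for additive demand that is truncated at zero and whose base level never drops by more than a constant factor. The scheme allows any fixed number of customer segments, as well as limits on the number and spacing of promotions. Both problems are strongly NP-hard with only two prices and one segment, and have no fully polynomial scheme unless P = NP. If any one of the five assumptions above is dropped, the problem becomes as hard to approximate as independent set.

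## 1 Introduction

A price keeps affecting demand after it has been withdrawn. A high price drives customers away, and some of them return later. A discount makes customers stock up, and sales recover as their stocks run out. Grigoriev, Hiller, Marbán, Vredeveld and van der Zwaan [10] studied the complexity of pricing when such effects are permanent. The past is then summarized by the current number of customers. When effects wear off in an arbitrary way, the natural dynamic program has to remember the entire price history. We show that, under the assumptions below, near-optimal prices can still be computed in polynomial time.

**Problem definition.** There are $T$ periods $0,\dots,T-1$ and $d$ customer segments. In period $t$ the seller chooses a price level $\pi_t\in\{1,\dots,k\}$. Choosing level $i$ in period $s$ puts a *load* $\ell^c_{s,i}(t)\ge 0$ on segment $c$ in every period $t>s$. The load measures the demand lost because of this choice. We make two assumptions.

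* **Neutral level.** Level 1 causes no load: $\ell^c_{s,1}(t)=0$.
* **Fading.** Every function $t\mapsto \ell^c_{s,i}(t)$ is non-increasing.

The total load and the revenue of a price vector $\pi$ are

$$D^c_t(\pi)=\sum_{s<t}\ell^c_{s,\pi_s}(t),\qquad R(\pi)=\sum_{t}\sum_{c} f^c_{t,\pi_t}\bigl(D^c_t(\pi)\bigr).$$

We call the functions $f^c_{t,i}$ *responses*. Each segment follows one of two models, with given coefficients $r^c_{t,i}\ge0$. In the *multiplicative model*,

$$f^c_{t,i}(D)=r^c_{t,i}\,e^{-D},$$

so each earlier price multiplies demand by a factor $\exp(-\ell^c_{s,i}(t))\in(0,1]$. In the *additive model*,

$$f^c_{t,i}(D)=r^c_{t,i}\,(B^c_{t,i}-D)^+,$$

where $B^c_{t,i}>0$ is the base demand and $x^+=\max\{x,0\}$. Let $\kappa$ be the largest ratio $B^c_{s,i}/B^c_{t,j}$ over all additive segments $c$, levels $i,j$ and periods $s\le t$. If no segment is additive, put $\kappa=1$.

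The input lists all data explicitly as rational numbers. For a multiplicative segment it lists the factors instead of the loads. It also contains two *business rules*: at most $Q\ge1$ periods may have a non-neutral level, and any two such periods must be more than $S\ge0$ apart. The choice $Q=T$, $S=0$ imposes no restriction. A price vector that obeys the rules is *feasible*, and $\mathrm{OPT}$ is the largest revenue of a feasible vector.

The models of [10] have one segment and loads that stay constant. With their levels of change $\Delta_1\ge\dots\ge\Delta_k$, the multiplicative model has factors $(1+\Delta_i)/(1+\Delta_1)$. For $\Delta_1\ge0$, the additive model has loads $\Delta_1-\Delta_i$, base demands $C_0+t\Delta_1$ and $\kappa=1$. One convention differs. In [10], prices that would make the number of customers negative are forbidden, whereas we truncate demand at zero. Theorem 4 shows that, with fading loads, forbidding such prices makes the problem inapproximable.

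Segments can also stand for products with cross effects, in which case a level is a vector of prices.

**Previous work.** For permanent effects, [10] gives an $O(kT)$ algorithm in the multiplicative model. For the additive model it gives a weak NP-hardness proof, a fully polynomial time approximation scheme (FPTAS), and a polynomial algorithm for fixed $k$.

The closest work on fading effects is that of Cohen, Leung, Panchamgam, Perakis and Smith [6]. They introduced the promotion optimization problem, with additive and multiplicative post-promotion dips and the two business rules above. There the neutral level is the regular price. They propose a linear approximation, whose guarantee depends on the strength of the dips and on the rules and cannot be set to a prescribed accuracy. This approach is extended to several items in [5]. Cohen, Gupta, Kalas and Perakis [4] solve the problem for general demand functions in time exponential in the memory, and prove NP-hardness in that generality.

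Efficient algorithms and structural results are available when the past enters through a few statistics. Examples are an exponentially smoothed reference price [2, 4, 15], the last price together with the lowest recent price [7], and, for bandits, the time since an action was last used [14]. The general methods for turning dynamic programs into approximation schemes also require a state of fixed dimension [11, 12, 16]. We know of no earlier approximation scheme for arbitrary fading effects, even with two prices and one segment.

Our proof uses several known ideas. Summarizing a sequence by buckets of geometrically growing weight is the exponential histogram of Datar, Gionis, Indyk and Motwani [8], which Cohen and Strauss [3] applied to arbitrary decay functions. Staircase approximations of monotone profiles serve as states in the quasi-polynomial scheme for unsplittable flow of [1]. The proof of Lemma 5 is a packing argument of John–Nirenberg type [13].

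**Our contribution.** Our main result (Theorem 2) is a polynomial time approximation scheme (PTAS) for every fixed $d$ and $\kappa$. It finds a feasible price vector with revenue at least $(1-\epsilon)\mathrm{OPT}$ in time

$$T^{O(\epsilon^{-1}\log^2(1/\epsilon))}$$

times a polynomial in the input size. Effects may last for the whole horizon, may be arbitrarily strong, and may decay differently for every price, period and segment. In particular, we obtain a PTAS for the multiplicative promotion optimization problem of [6] with non-negative margins and unbounded memory.

The proof has two steps. First, convex duality replaces the history of prices by a single sequence of future shadow prices. An exponential histogram of this sequence takes order $\log^2T$ bits, which only gives a quasi-polynomial algorithm. For data streams that many bits are necessary [8]. The second step shows that $O(\log T)$ bits suffice outside a set of periods that carries little revenue. The algorithm can afford to post the neutral price in those periods.

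We complement the scheme with lower bounds. Both models are strongly NP-hard with two prices, one segment and loads that depend only on the lag (Theorem 3). By contrast, with permanent effects both two-price problems are polynomially solvable [10]. Moreover, the problem becomes NP-hard to approximate within $T^{1-\eta}$, for every $\eta>0$, if we drop any one of fading, the neutral level, the bound on $d$, the bound on $\kappa$, or truncation at zero (Theorem 4). The last section treats random loads when prices are fixed in advance.

## 2 The convex customer model

This section gives an approximation scheme for a class of convex responses. Section 3 reduces both customer models to this class.

**Definition 1.** *Let $K\ge1$. A function $f:\mathbb R_+\to\mathbb R_+$ is $K$-regular if it is convex and non-increasing, $f(1)=0$, and $f(D)\ge f(0)(1-KD)$ for all $D\ge0$.*

Let all responses be $K$-regular, and fix $\epsilon\in(0,1)$. By appending periods that have no revenue and that neither cause nor receive load, we may assume $T=2^h$ with $h\ge1$.

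Let $\rho=\max_{c,t,i}f^c_{t,i}(0)$. A vector with at most one non-neutral period is feasible, so $\rho\le\mathrm{OPT}\le dT\rho$. The case $\rho=0$ is trivial. Otherwise we scale the responses so that $\rho=dT/\epsilon$, which gives

$$dT\le\epsilon\,\mathrm{OPT}\qquad\text{and}\qquad \mathrm{OPT}\le d^2T^2/\epsilon. \tag{1}$$

We use the parameters

$$p=\left\lceil\log_2\frac{8(K+d)}{\epsilon}\right\rceil,\qquad \delta=2^{-p},\qquad n=\frac{T^2}{\delta^{3}},\qquad N=\frac{17hp}{\delta}.$$

Then $n$ is a power of two, and $n\ge 2K\cdot\mathrm{OPT}$ by (1).

### 2.1 Shadow prices of an optimal solution

For a $K$-regular function $f$ and $w\ge0$, define the conjugate

$$\hat f(w)=\min_{D\ge0}\,\{f(D)+wD\}.$$

The minimum is attained in $[0,1]$. Hence $\hat f$ is non-decreasing and 1-Lipschitz, and $\hat f(0)=0$. For a price vector $\pi$ and *weights* $w^c_t\ge0$, let

$$\Psi(\pi,w)=\sum_{t,c}\Bigl(\hat f^c_{t,\pi_t}(w^c_t)-w^c_tD^c_t(\pi)\Bigr)=\sum_{t,c}\Bigl(\hat f^c_{t,\pi_t}(w^c_t)-\sum_{u>t}w^c_u\,\ell^c_{t,\pi_t}(u)\Bigr). \tag{2}$$

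The weight $w^c_t$ acts as a shadow price for load in period $t$. The first expression shows that

$$\Psi(\pi,w)\le R(\pi). \tag{3}$$

In the second expression, the term of period $t$ involves no price other than $\pi_t$.

We will show that an optimal solution has good weights of small total size. The next lemma only uses the neutral level and that the responses are non-negative and convex.

**Lemma 1.** *For every feasible $\pi$ and every $\lambda\in[0,1]$,*

$$\lambda\sum_{t,c}f^c_{t,\pi_t}\bigl(\lambda D^c_t(\pi)\bigr)\le\mathrm{OPT}.$$

*Proof.* Independently for each period $t$, keep $\pi_t$ with probability $\lambda$ and otherwise replace it by the neutral level. The resulting vector is always feasible. Its load on segment $c$ in period $t$ has mean $\lambda D^c_t(\pi)$ and is independent of whether $\pi_t$ is kept. By Jensen's inequality, the expected revenue of the kept periods is at least the left-hand side. The other periods have non-negative revenue. □

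**Lemma 2.** *Let $\pi$ be optimal. There are non-negative integer weights $w$ such that*

(a) $\Psi(\pi,w)\ge(1-\epsilon)\mathrm{OPT}$;

(b) $w^c_t>0$ *implies* $D^c_t(\pi)<1$;

(c) $\sum_{t,c}\hat f^c_{t,\pi_t}(w^c_t)\le2\,\mathrm{OPT}$ *and* $\sum_{t,c}w^c_t\le2K\cdot\mathrm{OPT}$.

*Proof.* For a pair $(t,c)$, write $f=f^c_{t,\pi_t}$ and $D=D^c_t(\pi)$, and let $-\omega$ be the right derivative of $f$ at $D$. All sums below range over the pairs $(t,c)$. By convexity $\hat f(\omega)=f(D)+\omega D$, so $\Psi(\pi,\omega)=\mathrm{OPT}$. Also, $\omega=0$ if $D\ge1$.

For $\lambda\in(0,1)$, convexity gives $f(\lambda D)\ge f(D)+(1-\lambda)\omega D$. By Lemma 1,

$$\lambda\Bigl(\mathrm{OPT}+(1-\lambda)\sum\omega D\Bigr)\le\mathrm{OPT},$$

that is, $\lambda\sum\omega D\le\mathrm{OPT}$. Letting $\lambda$ tend to 1 yields $\sum\omega D\le\mathrm{OPT}$. Therefore $\sum\hat f(\omega)\le2\,\mathrm{OPT}$.

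Next we claim that $\omega\le K\hat f(\omega)$. If $D\ge1/K$, this follows from $\hat f(\omega)\ge\omega D$. Suppose that $D<1/K$. Regularity gives $\omega\le-f'(0^+)\le Kf(0)$, and so

$$\hat f(\omega)\ge f(0)(1-KD)+\omega D\ge\frac{\omega}{K}(1-KD)+\omega D=\frac{\omega}{K}.$$

This proves the claim, and hence $\sum\omega\le2K\cdot\mathrm{OPT}$.

Now put $w=\lfloor\omega\rfloor$. Properties (b) and (c) are inherited from $\omega$. Since $\hat f$ is 1-Lipschitz, rounding lowers each term in the first expression of (2) by at most 1. Thus (a) follows from (1). □

### 2.2 A small family of promises

In this subsection we consider one segment and omit its index. We write $[a,b]$ for the set of periods $a,\dots,b$. For a sequence $w$, we write $w[a,b]=\sum_{u=a}^bw_u$, which is zero if $b<a$.

Put $\ell_{t,i}(T)=0$ and $\nabla_{t,i}(u)=\ell_{t,i}(u)-\ell_{t,i}(u+1)$. Fading means that $\nabla_{t,i}(u)\ge0$. For any sequence $w$, summation by parts gives

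$$\sum_{u>t}w_u\,\ell_{t,i}(u)=\sum_{u>t}\nabla_{t,i}(u)\,w[t+1,u]. \tag{4}$$

To bound the charge that period $t$ pays in (2), it therefore suffices to know $w[0,t]$ and upper bounds on $w[0,u]$ for $u>t$. Our algorithm will promise such bounds, and may only tighten them later. We need a family of promises that is accurate and has polynomial size.

We first restrict the values of a promise. For $z\in\{0,\dots,n\}$, let

$$\Gamma_z=\bigcup_{j=0}^{\log_2n}\bigl\{y\in\{z,\dots,n\}\;:\;2^j\text{ divides }y,\ \ y-z\le3\cdot2^j/\delta\bigr\}.$$

This set contains $n$ and has $O(hp/\delta)$ elements. For $y\in\{z,\dots,n\}$, let $\lceil y\rceil_z$ be the smallest element of $\Gamma_z$ that is at least $y$. It is non-decreasing in $y$.

**Lemma 3.** *For integers $0\le z\le z'\le y\le n$, we have $\lceil y\rceil_{z'}\le\lceil y\rceil_z\le y+\delta(y-z)$.*

*Proof.* Every element of $\Gamma_z$ that is at least $z'$ belongs to $\Gamma_{z'}$. This gives the first inequality.

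If $y-z<1/\delta$, then $y\in\Gamma_z$. Otherwise choose $j\ge0$ with $2^j\le\delta(y-z)<2^{j+1}$, and round $y$ up to the nearest multiple $y'$ of $2^j$. Then $y'\le n$ and $y'-z<2^{j+1}/\delta+2^j\le3\cdot2^j/\delta$. So $y'\in\Gamma_z$, and $y'-y<2^j\le\delta(y-z)$. □

Next we restrict the periods in which a promise may change its value. A *dyadic interval* is a set of periods of the form $[q2^j,(q+1)2^j-1]$ with integers $q,j\ge0$. The dyadic intervals are the nodes of a complete binary tree of height $h$.

**Definition 2.** *A promise at period $t$ is a pair $(z,E)$, where $z\in\{0,\dots,n\}$ and $E:[t,T-1]\to\Gamma_z$ is non-decreasing and constant on each part of some partition of $[t,T-1]$ into at most $N$ dyadic intervals.*

**Lemma 4.** *There are $T^{O(p/\delta)}$ promises at each period, and they can be listed in time $T^{O(p/\delta)}$.*

*Proof.* There are $n+1$ choices for $z$. Extend the partition of $[t,T-1]$ by a fixed partition of $[0,t-1]$ into at most $h$ dyadic intervals. The parts are then the leaves of a full binary tree with fewer than $2(N+h)$ nodes. This tree is determined by recording, in preorder, whether each node is a leaf. So there are at most $4^{N+h}$ partitions. For each of them there are at most $2^{N+|\Gamma_z|}$ non-decreasing sequences of values. The product of these bounds is $2^{O(hp/\delta)}=T^{O(p/\delta)}$, and the encoding also gives the enumeration. □

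The following lemma is the reason why so few promises suffice. Seen from a typical period, only $O(\log T)$ dyadic intervals have a mass that is significant compared with the mass before them.

**Lemma 5.** *Let $m_0,\dots,m_{T-1}\ge0$ have sum $M$. For a period $u$, let $A_u$ be the number of dyadic intervals $[a,b]$ with $a>u$ and $m[a,b]>\delta\,m[u,a-1]$. Then*

$$\sum_{u\,:\,A_u\ge6hp/\delta}m_u\le\delta M.$$

*Proof.* Put $x_u=m[0,u-1]$, and let period $u$ occupy the real interval $[x_u,x_u+m_u)$. Consider the dyadic intervals $J=[a,b]$ with $a>0$ and $m[a,b]>0$. They have at most $h$ different cardinalities, and those of equal cardinality occupy disjoint parts of the line. Give each such $J$ the *shadow*

$$\Sigma_J=\bigl[\,x_a-m[a,b]/\delta,\ x_a\bigr)\subset\mathbb R.$$

Shadows are counted with multiplicity. Their total length is at most $hM/\delta$. Let $A(x)$ be the number of shadows containing $x$. If $J$ is counted in $A_u$, then $\Sigma_J$ contains the interval occupied by $u$. So $A(x)\ge A_u$ on that interval.

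Fix a shadow $\Sigma_J$ of length $\lambda$, where $J=[a,b]$. Suppose that $\Sigma_{J'}$ meets $\Sigma_J$ and has length at most $\lambda$. Then the part of the line occupied by $J'$ starts in $(x_a-\lambda,x_a+\lambda)$ and has length at most $\delta\lambda$. It therefore lies in $(x_a-\lambda,x_a+2\lambda)$. It follows that all such shadows $\Sigma_{J'}$ have total length at most $(3h/\delta)\lambda$.

Any $p$ shadows with a common point can be listed by non-increasing length. Each then meets its predecessor, and their intersection is no longer than the last one. Sum the length of the last shadow over all such lists, applying the bound of the previous paragraph $p-1$ times. This gives

$$\int_{\mathbb R}\binom{A(x)}{p}\,dx\le\Bigl(\frac{3h}{\delta}\Bigr)^{p-1}\frac{hM}{\delta}\le\Bigl(\frac{3h}{\delta}\Bigr)^{p}M.$$

Where $A(x)\ge6hp/\delta$, the integrand is at least $(A(x)/p)^p\ge(6h/\delta)^p$. The set of these $x$ thus has measure at most $2^{-p}M=\delta M$. □

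This leads to the main lemma. In it, $v_t$ is the amount we lose by giving up period $t$.

**Lemma 6.** *Let $w_0,\dots,w_{T-1}$ be non-negative integers with sum at most $n$, and put $z_t=w[0,t]$. Let $v_0,\dots,v_{T-1}\ge0$. Then there are numbers $m_u\ge0$ with sum $M\le\sum_t(w_t+v_t)$, functions $E_t$ on $[t,T-1]$, and a set $X$ of periods such that*

(a) $m_u>0$ *only if* $w_u>0$;

(b) $E_t(u)\le E_s(u)$ *whenever* $s<t\le u$;

(c) $E_t(u)-z_t\le w[t+1,u]+3\delta\,m[t+1,u]$ *whenever* $t<u$;

(d) $(z_t,E_t)$ *is a promise at $t$ for every $t\notin X$, and* $\sum_{t\in X}v_t\le\delta M$.

*Proof.* Let $t^+$ be the first period after $t$ with positive weight, if there is one. Define

$$m_u=w_u+\sum_{t\,:\,t^+=u}v_t.$$

This gives (a) and the bound on $M$.

Call a dyadic interval $[a,b]$ with $a>t$ *light for $t$* if $m[a,b]\le\delta\,m[t+1,a-1]$, and *heavy for $t$* otherwise. Consider the dyadic intervals in $[t+1,T-1]$ that are singletons or light for $t$. The maximal ones, together with $\{t\}$, form a partition of $[t,T-1]$. We call its parts the *cells of $t$*. Let $b_t(u)$ be the last period of the cell containing $u$, and put

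$$E_t(u)=\bigl\lceil z_{b_t(u)}\bigr\rceil_{z_t}.$$

For (b), note that an interval that is light for $t$ is also light for every $s<t$. So each cell of $t$ lies in a cell of $s$, and $b_t(u)\le b_s(u)$. By Lemma 3,

$$E_t(u)\le\bigl\lceil z_{b_t(u)}\bigr\rceil_{z_s}\le E_s(u).$$

For (c), let $[a,b]$ be the cell of $t$ containing $u>t$. Either $b=u$, or the cell is light and $w[u+1,b]\le m[a,b]\le\delta\,m[t+1,u]$. Lemma 3 and $w\le m$ now give

$$E_t(u)-z_t\le(1+\delta)\bigl(w[t+1,u]+\delta\,m[t+1,u]\bigr)\le w[t+1,u]+3\delta\,m[t+1,u].$$

For (d), let $X$ be the set of periods $t$ for which $t^+$ exists and $A_{t^+}\ge6hp/\delta$, with $A_u$ as in Lemma 5. Since $v_t$ is included in $m_{t^+}$, Lemma 5 gives $\sum_{t\in X}v_t\le\delta M$.

Let $t\notin X$. The function $E_t$ is non-decreasing, takes values in $\Gamma_{z_t}$ and is constant on cells. It remains to count the cells. By maximality, the parent of a cell other than $\{t\}$ either contains $t$ or is heavy for $t$. At most $h$ parents contain $t$.

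A heavy interval has positive mass. So there is none if $t^+$ does not exist, and otherwise each one contains $t^+$ or starts after $t^+$. At most $h$ parents contain $t^+$. If a heavy interval $[a,b]$ has $a>t^+$, then $m[t+1,a-1]=m[t^+,a-1]$, so it is counted in $A_{t^+}$. Each parent has two children. Hence the number of cells is at most $1+2(2h+6hp/\delta)\le N$. □

### 2.3 A dynamic programming algorithm

The algorithm computes a longest path in an acyclic graph. A node consists of

* a period $t$;
* a promise $(z^c,E^c)$ at $t$ for each segment $c$;
* the number of non-neutral levels used up to $t$, and the last period in which one was used, if any.

There is also a source node with period $-1$, with $z^c=0$ and $E^c\equiv n$ for all $c$, and with no non-neutral level used.

Consider a node with period $s$ and promises $(\bar z^c,\bar E^c)$, and a node with period $t>s$ and promises $(z^c,E^c)$. An arc with label $i$ from the first to the second stands for posting level $i$ in period $t$ and the neutral level strictly between $s$ and $t$. The arc exists if this obeys the business rules, the counter and the last non-neutral period are updated accordingly, and

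$$\bar z^c\le z^c\quad\text{and}\quad E^c(u)\le\bar E^c(u)\qquad\text{for all }c\text{ and all }u\ge t. \tag{5}$$

Its length is

$$\sum_c\Bigl(\hat f^c_{t,i}(z^c-\bar z^c)-\sum_{u>t}\nabla^c_{t,i}(u)\,\bigl(E^c(u)-z^c\bigr)\Bigr). \tag{6}$$

A path starts at the source and may end anywhere. It defines a feasible price vector, in which every period not visited gets the neutral level.

**Lemma 7.** *The length of a path is at most the revenue of its price vector.*

*Proof.* Let $\pi$ be the price vector, and let $(z^c_t,E^c_t)$ be the promises at a visited period $t$. Let $w^c_t$ be the increase of $z^c$ along the arc entering period $t$, and put $w^c_t=0$ in periods not visited. Then $z^c_t=w^c[0,t]$ for visited $t$.

Let $t$ be visited, let $u>t$, and let $t'$ be the last visited period in $[t,u]$. All values of $E^c_{t'}$ are at least $z^c_{t'}$. Together with (5), this gives

$$w^c[0,u]=z^c_{t'}\le E^c_{t'}(u)\le E^c_t(u).$$

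Hence $E^c_t(u)-z^c_t\ge w^c[t+1,u]$. By (4) and fading, the length of the arc entering period $t$ is at most the contribution of $t$ to the second expression in (2). Periods not visited contribute zero. So the path has length at most $\Psi(\pi,w)$, which is at most $R(\pi)$ by (3). □

**Lemma 8.** *Some path has length at least $(1-2\epsilon)\mathrm{OPT}$.*

*Proof.* Take $\pi$ and $w$ from Lemma 2, and put $v_t=\sum_c\hat f^c_{t,\pi_t}(w^c_t)$. The weights sum to at most $2K\cdot\mathrm{OPT}\le n$. For each segment $c$, apply Lemma 6 to $w^c$ and $v$, obtaining $z^c_t$, $m^c$, $M^c$, $E^c_t$ and $X^c$. By Lemma 2(c),

$$\sum_cM^c\le2(K+d)\,\mathrm{OPT}. \tag{7}$$

Let $X=\bigcup_cX^c$. Visit the periods $t\notin X$, with promises $(z^c_t,E^c_t)$ and labels $\pi_t$. Replacing levels by the neutral level preserves the business rules, so this is a path by Lemma 6(b) and (d).

Along the arc entering period $t$, the value $z^c$ increases by at least $w^c_t$. The conjugates are non-decreasing. By Lemma 6(c) and (4), the arc therefore has length at least

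$$v_t-\sum_c\sum_{u>t}\bigl(w^c_u+3\delta m^c_u\bigr)\,\ell^c_{t,\pi_t}(u).$$

Sum this over $t\notin X$. Subtracting the double sum for the periods in $X$ as well only lowers the bound. So the path has length at least

$$\Psi(\pi,w)-\sum_{t\in X}v_t-3\delta\sum_{c,u}m^c_uD^c_u(\pi).$$

If $m^c_u>0$, then $w^c_u>0$ by Lemma 6(a), and so $D^c_u(\pi)<1$ by Lemma 2(b). By Lemma 6(d) and (7), the two subtracted terms add up to at most

$$4\delta\sum_cM^c\le8\delta(K+d)\,\mathrm{OPT}\le\epsilon\,\mathrm{OPT}.$$

Lemma 2(a) completes the proof. □

**Theorem 1.** *Suppose that there is a neutral level, the loads fade, and all responses are $K$-regular. Then a feasible price vector with revenue at least $(1-2\epsilon)\mathrm{OPT}$ can be found with*

$$k\cdot T^{\,O\left(\frac{d(K+d)}{\epsilon}\log\frac{K+d}{\epsilon}\right)}$$

*arithmetic operations and evaluations of responses and conjugates. If the arc lengths are computed only up to an additive error of $1/2$, the revenue is at least $(1-3\epsilon)\mathrm{OPT}$.*

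*Proof.* By Lemma 4, the graph has $T^{O(dp/\delta)}$ nodes and $kT^{O(dp/\delta)}$ arcs. Each arc is checked and evaluated with $O(dT)$ operations. A longest path is found in time linear in the size of the graph, and Lemmas 7 and 8 give the guarantee.

A path has at most $T$ arcs. With approximate lengths, the true length of the selected path is therefore within $T$ of the maximum, and $T\le\epsilon\,\mathrm{OPT}$ by (1). □

## 3 The additive and multiplicative models

We now return to the two models of the introduction.

### 3.1 A polynomial time approximation scheme

**Theorem 2.** *Fix $d$ and an upper bound on $\kappa$. The pricing problem with a neutral level and fading loads, in which every segment is additive or multiplicative, admits a PTAS. For $\epsilon\le1/2$, the running time is $T^{O(\epsilon^{-1}\log^2(1/\epsilon))}$ times a polynomial in the input size. If all segments are additive, the exponent is $O(\epsilon^{-1}\log(1/\epsilon))$.*

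*Proof.* We make the responses regular, one segment at a time.

For an additive segment, let $\bar B_t=\max\{B_{s,i}:s\le t,\ 1\le i\le k\}$, and divide all loads on period $t$ by $\bar B_t$. The loads still fade, because $\bar B_t$ is non-decreasing. In the new units the responses are

$$f_{t,i}(D)=r_{t,i}B_{t,i}\,(1-D/\beta_{t,i})^+,\qquad \beta_{t,i}=B_{t,i}/\bar B_t\in[1/\kappa,1].$$

They are $\kappa$-regular, with conjugates $\hat f_{t,i}(w)=\min\{r_{t,i}B_{t,i},\,\beta_{t,i}w\}$. No revenue has changed.

For a multiplicative segment, let $L=\lceil2\ln(2/\epsilon)\rceil$ and replace each response $re^{-D}$ by $r(e^{-D}-e^{-L})^+$. Let $\tilde R\le R$ be the revenue after this replacement in all multiplicative segments. Let $\pi$ be optimal for $R$. With sums over all periods and multiplicative segments,

$$R(\pi)-\tilde R(\pi)=\sum r^c_{t,\pi_t}\min\bigl\{e^{-D^c_t(\pi)},e^{-L}\bigr\}\le e^{-L/2}\sum r^c_{t,\pi_t}e^{-D^c_t(\pi)/2}.$$

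By Lemma 1, applied to the original responses with $\lambda=1/2$, the last sum is at most $2\,\mathrm{OPT}$. Hence $\tilde R(\pi)\ge(1-\epsilon)\mathrm{OPT}$.

Now divide the loads of the multiplicative segments by $L$. Their responses become $f(D)=r(e^{-LD}-e^{-L})^+$. These are $2L$-regular, because $f(0)\ge r/2$ and $f(D)\ge f(0)-rLD$. For $r,w>0$, the minimum defining $\hat f(w)$ is attained at the point of $[0,1]$ nearest to $\ln(rL/w)/L$. If $r=0$ or $w=0$, then $\hat f(w)=0$. So each length (6) can be computed to within $1/2$ in time polynomial in the input size and $\log(1/\epsilon)$.

Theorem 1 with $K=\max\{\kappa,2L\}$ returns a feasible $\pi'$ with

$$R(\pi')\ge\tilde R(\pi')\ge(1-3\epsilon)\tilde R(\pi)\ge(1-4\epsilon)\mathrm{OPT}.$$

If all segments are additive, $K=\kappa$ suffices. Replacing $\epsilon$ by $\epsilon/4$ proves the theorem. □

In the multiplicative promotion optimization problem of [6], a retailer picks prices $q_t$ from a finite ladder, subject to the two business rules. The demand in period $t$ is $a_t(q_t)\prod_{j=1}^{H}g_j(q_{t-j})$, where $H$ is the memory and $a_t\ge0$. The factors satisfy $0<g_1(q)\le\dots\le g_H(q)\le1$, and they all equal 1 at the regular price. The objective is the sum over all periods of margin times demand. This is our model with one multiplicative segment.

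**Corollary 1.** *The single-item promotion optimization problem with the multiplicative demand above and non-negative margins admits a PTAS, even when the memory and the price ladder are part of the input.*

### 3.2 Strong NP-hardness

The next result shows that the dependence on $1/\epsilon$ cannot be made polynomial.

**Theorem 3.** *In both models, the pricing problem with a neutral level and fading loads is strongly NP-hard and has no FPTAS unless P = NP. This holds even if $k=2$, $d=1$, $\kappa=1$, there are no business rules, and $\ell_{s,2}(t)$ depends only on $t-s$.*

*Proof.* We reduce from unweighted maximum cut, which is NP-hard [9]. Take a graph with vertices $1,\dots,\nu$ and $\mu\ge1$ edges, and write edges as $uv$ with $u<v$. Put

$$\tau_v=3(2\nu v^2+v),\qquad T=\tau_\nu+2,\qquad\gamma=\frac{1}{100\mu^2\nu^3}.$$

The differences $\tau_v-\tau_u$ with $u<v$ are distinct multiples of 3. Indeed, $(\tau_v-\tau_u)/3$ determines $v-u$ as its residue modulo $2\nu$, and then determines $v+u$. Define the non-increasing function

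$$g(1)=1-\gamma^2,\qquad g(j)=\gamma\cdot\bigl|\{\text{edges }uv:\tau_v-\tau_u\ge j\}\bigr|\quad(j\ge2).$$

In the additive model, all base demands are 1 and level 2 causes load $g(j)$ at lag $j$. In the multiplicative model, level 2 has factor $1-g(j)$ at lag $j$.

Let $b_v$ be the number of neighbors of $v$ larger than $v$, minus the number smaller than $v$. Put $r_{\tau_v,2}=1$ and $r_{\tau_v+1,2}=1+\gamma b_v/2$. All other coefficients are zero. All numbers in the instance have polynomially bounded numerators and denominators.

Call a price vector *normal* if, for some $\sigma\in\{0,1\}^\nu$, it uses level 2 exactly in the periods $\tau_v+\sigma_v$. Any vector can be made normal at a loss of at most $\gamma/50$, as follows.

1. Use level 1 outside the periods $\tau_v$ and $\tau_v+1$. This loses nothing.
2. If both periods of a vertex have level 2, reset the second, which earns at most $2\gamma^2$. The total loss is at most $2\nu\gamma^2\le\gamma/50$.
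3. If neither period of a vertex has level 2, give level 2 to the first. It earns at least $1-\gamma\mu\nu$ and costs the other periods at most $2\gamma\mu\nu$, so revenue increases.

For a normal vector, let $G_v=\sum_{u<v}g(\tau_v+\sigma_v-\tau_u-\sigma_u)\le\gamma\mu\nu$. Vertex $v$ earns $(1+\gamma b_v\sigma_v/2)\phi_v$, where in both models $1-G_v\le\phi_v\le1-G_v+G_v^2/2$. This differs from $1+\gamma b_v\sigma_v/2-G_v$ by at most $(\gamma\mu\nu)^2$.

The term of a pair $u<v$ in $G_v$ equals $g(\tau_v-\tau_u)$, except that it is smaller by $\gamma$ when $uv$ is an edge and $(\sigma_u,\sigma_v)=(0,1)$. Moreover, $\sum_vb_v\sigma_v=\sum_{\text{edges }uv}(\sigma_u-\sigma_v)$. Together, these two effects contribute $\gamma/2$ for each edge cut by $\sigma$, and nothing for the other edges. With $R_0=\nu-\sum_{u<v}g(\tau_v-\tau_u)$, we get

$$\Bigl|R(\pi)-R_0-\frac{\gamma}{2}\,\mathrm{cut}(\sigma)\Bigr|\le\nu(\gamma\mu\nu)^2=\frac{\gamma}{100}.$$

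Since $\gamma/4+\gamma/50+2\gamma/100<\gamma/2$, every vector with revenue at least $\mathrm{OPT}-\gamma/4$ yields a maximum cut. This proves strong NP-hardness. As $\mathrm{OPT}\le4\nu$, an FPTAS run with $\epsilon=\gamma/(16\nu)$ would find such a vector in polynomial time. □

### 3.3 Inapproximability without the assumptions

Zuckerman [17] proved that, for every $\eta>0$, it is NP-hard to approximate the maximum independent set of a graph with $\nu$ vertices within a factor $\nu^{1-\eta}$. We use this to show that Theorem 2 fails without any one of its five assumptions on demand.

**Theorem 4.** *Let $\eta>0$. Each of the following changes to the setting of Theorem 2 makes it NP-hard to approximate the pricing problem within a factor $T^{1-\eta}$, even with $k=2$ and no business rules:*

(i) *the loads need not fade;*

(ii) *there need not be a neutral level;*

(iii) *$d$ is unbounded;*

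(iv) *$\kappa$ is unbounded;*

(v) *in the additive model, price vectors whose load exceeds the base demand in some period are forbidden.*

*Proof.* Take a graph on the vertices $0,\dots,\nu-1$, with $\nu\ge2$ and adjacency matrix $(a_{uv})$. In each construction a price vector selects a set $U$ of vertices. Let $I(U)$ be the set of vertices in $U$ with no smaller neighbor in $U$. This set is independent. We ensure that independent sets may be selected, and that the revenue of any allowed selection lies between $|I(U)|/2$ and $2|I(U)|$. Since $T\le2\nu$, the theorem then follows from [17].

In (i)–(iv) the periods are the vertices, level 2 selects a vertex, and level 1 earns nothing.

(i) Use one multiplicative segment with $r_{t,2}=1$ and $\ell_{s,2}(t)=a_{st}\ln\nu$. Vertices in $I(U)$ earn 1, and the other selected vertices earn at most $1/\nu$ each.

(ii) Start from (i). Add $(\nu-t)\ln\nu$ to $\ell_{s,i}(t)$ for both levels $i$, and multiply $r_{t,2}$ by $\nu^{t(\nu-t)}$. The loads now fade, the revenues are unchanged, and the input has polynomial size.

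(iii) Use one multiplicative segment for each vertex $c$. Its only non-zero coefficient is $r^c_{c,2}=1$, and its loads are the constants $\ell^c_{s,2}(t)=a_{sc}\ln\nu$. The revenues are those of (i).

For the last two cases, put $\Lambda=2\nu$. Let $\alpha_{uv}=1$ for adjacent vertices and $\alpha_{uv}=1/\Lambda$ otherwise.

(iv) Use one additive segment with $B_{t,i}=\Lambda^{-t}$, $r_{t,2}=\Lambda^t$ and $\ell_{s,2}(t)=\alpha_{st}\Lambda^{-t}$. These loads fade. Vertices in $I(U)$ earn between $1/2$ and 1, and all others earn nothing.

(v) Use one additive segment with $2\nu$ periods and all base demands equal to 1. Level 2 in period $2v$ selects $v$ and has coefficient 1. It puts load $1-\frac12\Lambda^{-v-1}$ on period $2v+1$, and load $\alpha_{vu}\Lambda^{-u-1}$ on the periods $2u$ and $2u+1$ for each $u>v$. All other coefficients and loads are zero. These loads fade.

The selected vertices smaller than $u$ put a total load of at most $1/2$ on each of the periods $2u$ and $2u+1$. This total is at most $\frac12\Lambda^{-u-1}$ exactly when none of them is adjacent to $u$. So the allowed selections are the independent sets, and each selected vertex earns between $1/2$ and 1. □

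## 4 The stochastic customer models

Finally, let the loads be random. For each period $s$ and level $i$, the input lists finitely many possible load vectors $(\ell^c_{s,i}(t))_{c,t}$ with their probabilities. The draws of different periods are independent. The seller fixes all prices in advance and maximizes expected revenue.

**Corollary 2.** *Fix $d$ and an upper bound on $\kappa$. Suppose that level 1 never causes load and that every possible load vector fades. For additive segments, suppose also that under every feasible price vector the total load is at most the base demand with probability one. Then the problem of choosing the best price vector in advance admits a PTAS.*

*Proof.* In a multiplicative segment, replace each factor by its expectation. By independence, the expectation of the product is the product of the expectations. In an additive segment, replace each load by its expectation. Truncation never occurs, so revenue is linear in the loads. The resulting deterministic instance has a neutral level and fading loads, and it assigns to every feasible price vector its expected revenue. Theorem 2 applies. □

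Corollary 2 does not cover policies that react to the observed loads, and we leave their approximability open. We also do not know whether the exponent of $T$ in Theorem 2 can be made independent of $\epsilon$.
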